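# Associating Guaranteed Confidence Regions to Extended Poses for IMU Preintegration with White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty on a Lie group is usually propagated by linearization, and the resulting covariance $\Sigma$ is fed to a $\chi^2$ test. For an Inertial Measurement Unit (IMU) this test carries no guarantee, and no constant inflation of $\Sigma$ repairs it. We prove that, under Gaussian white noise, $\Sigma$ nevertheless determines valid confidence regions for the exact nonlinear error, along every trajectory.

On any matrix Lie group, one replaces $\Sigma$ by a solution of $S=\Sigma+\beta\,\mathcal B(S,S)$, where $\mathcal B$ is the covariance of a Lie bracket, and raises the threshold by an explicit amount. With known biases, the false alarm probability is then at most $e$ times its nominal value. On the group $SE_2(3)$ of extended poses, a solution exists if the largest attitude variance is below $1/(8\beta)$. This allows a standard deviation of about $2^\circ$ at a false alarm probability of $10^{-7}$.

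For the preintegrated measurement of an isotropic IMU, the solution has a closed form. In that case, at high confidence and under a similar attitude condition, no valid region is narrower in any direction by more than an absolute factor. Finally, with no smallness assumption, the error on $SE_2(3)$ has a universal Gaussian tail in the geodesic distance defined by $\Sigma$.

## I. Introduction

The purpose of this paper is to attach, to the orientation, velocity and position predicted by an IMU, a region that provably contains their true values with a prescribed probability. We call such a region a *gate*.

Brossard, Barrau, Chauchat and Bonnabel [1] gather these quantities in an extended pose $\mathbf T\in SE_2(3)$. They write $\mathbf T=\hat{\mathbf T}\exp(\xi)$ and propagate a covariance $\Sigma$ for $\xi$. The propagation is exact without sensor noise and approximate with it. One of their examples has a direction in which $\Sigma$ vanishes although the samples spread, and their simulations lose consistency as noise and duration grow.

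They name the detection of GNSS outliers as a prospective use. That use depends on the tails of the true error, which approximate moments do not control.

We work with the exact nonlinear error under Gaussian white noise. The results are the following.

1. On every matrix Lie group, any solution of a quadratic equation built from $\Sigma$ yields a guaranteed ellipsoidal gate with explicit constants (Theorem 1). On $SE_2(3)$, a bound on the attitude covariance alone ensures that a solution exists (Proposition 1).
2. For the preintegrated measurement of an isotropic IMU, the gate has a closed form (Proposition 2). With known biases, high confidence and small attitude noise, its width is optimal up to an absolute factor, for each trajectory and in each direction (Theorem 2). A similar statement holds for time-invariant noise on general groups.
3. On $SE_2(3)$, geodesic balls of the left-invariant metric defined by $\Sigma$ are valid gates at every noise level and duration (Theorem 3).

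### A. Relations with Fourth-Order Uncertainty Propagation

The fourth-order schemes of [3], [4], [1] correct the covariance at each step. One of the correction terms is the covariance $\mathcal B$ of the Lie bracket of the current error with the incoming noise. We use the same bilinear map in the equation

$$S=\Sigma+\beta\,\mathcal B(S,S).\tag{1}$$

There are two differences. The unknown appears on both sides, so all orders are accounted for and nothing is truncated. The weight $\beta$ grows with the required confidence, which Section V-C shows to be necessary. Equation (1) is solved once, after the usual covariance recursion, and needs no further access to the IMU data.

### B. Links and Differences with Existing Literature

Preintegration on manifold is developed in [5], its $SE_2(3)$ form in [2], [1], and a Galilean form with biases in [8]; see also [9]. Ye, Jayaraman and Chirikjian [6] derive exact evolution equations for moments on unimodular groups and close them approximately. Small-noise expansions with remainder estimates appear in [7]. These works concern moments or Gaussian approximations. Set-based enclosures on groups are studied in [10], [11]. We are not aware of an earlier coverage guarantee for the white-noise model that is uniform over trajectories, or of a matching lower bound.

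Several tools are borrowed. We use Hajek's convex comparison of diffusions [12], the passage from moments to log-concave tails [13], the ball-box method of Nagel, Stein and Wainger [14], and Davies' weighted energy method [15].

Theorem 3 also needs the uniform doubling property. Eldredge, Gordina and Saloff-Coste introduced it and proved it for $SU(2)$ and $SU(2)\times\mathbb R^n$ [16], [17]; see [18] for step-two Carnot groups. The Appendix proves the case that we use.

### C. Organization of the Paper

Section II fixes notation and Section III derives the error equation. Section IV constructs the gate, and Section V proves its optimality. Section VI treats large attitude uncertainty. Two geometric lemmas are deferred to the Appendix.

## II. Mathematical Preliminaries

### A. Lie Groups and Extended Poses

Let $G$ be a matrix Lie group of dimension $n$. We identify its Lie algebra with $\mathbb R^n$ through $\xi\mapsto\xi^\wedge$, and write the bracket as $[\xi,\eta]=\xi^\curlywedge\eta$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

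An element of $SE_2(3)$ is a pair $(R,y)$, where $R\in SO(3)$ and $y=(v,p)\in\mathbb R^6$. Here $n=9$. Write $\xi=(\phi,\nu)\in\mathbb R^3\times\mathbb R^6$ and $J(\phi)=I_2\otimes\phi_\times$. Then

$$[(\phi,\nu),(\phi',\nu')]=\big(\phi\times\phi',\ J(\phi)\nu'-J(\phi')\nu\big),$$

$$\mathrm{Ad}_{(R,y)}(\phi,\nu)=\big(R\phi,\ (I_2\otimes R)\nu-J(R\phi)y\big).$$

Let $\psi(z)=z/(1-e^{-z})=\sum_k\psi_kz^k=1+z/2+z^2/12-\cdots$. The formula for the derivative of the exponential gives

$$\dot\xi=\psi(\xi^\curlywedge)\eta\quad\Longrightarrow\quad \tfrac{d}{dt}\exp(\xi)=\exp(\xi)\,\eta^\wedge.\tag{2}$$

We use the majorant $\gamma(x)=\sum_{k\ge1}|\psi_k|x^k=1+\frac x2-\frac x2\cot\frac x2$. Its coefficients are nonnegative, so evaluation at the endpoints shows that, for $0\le x\le1$ and $0\le z\le1/\sqrt2$,

$$\gamma(x)\le0.585\,x,\qquad \gamma(z)\le0.56\,z\le0.4,\qquad \gamma'(z)-\tfrac12\le0.17\,z.\tag{3}$$

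### B. Ellipsoids & Covariance of a Bracket

For $P\succeq0$, let $\mathcal E(P)$ be the image of the unit ball under $P^{1/2}$. Its gauge $\|\xi\|_P$ is the Mahalanobis norm, taken to be $+\infty$ outside the range of $P$. The dual seminorm is $|\lambda|_P=(\lambda^TP\lambda)^{1/2}$. We have $\xi\xi^T\preceq\|\xi\|_P^2\,P$ on the range of $P$.

For $P=\sum_ip_ip_i^T$ and $Q=\sum_jq_jq_j^T$, define

$$\mathcal B(P,Q)=\sum_{i,j}[p_i,q_j][p_i,q_j]^T.\tag{4}$$

This is the covariance of $[\xi,\eta]$ for independent centered vectors with covariances $P$ and $Q$. The map $\mathcal B$ is bilinear, symmetric, and increasing in each positive semidefinite argument.

### C. Geodesic Distance

For $X\in G$, let $d_P(X)$ be the infimum of $\int\|\eta_t\|_P\,dt$ over the paths $\dot X_t=X_t\eta_t^\wedge$ from $I$ to $X$. By weak compactness of bounded controls, a finite infimum is attained, and $d_{P+\varepsilon I}\uparrow d_P$ as $\varepsilon\downarrow0$.

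The balls $\mathbb B_r=\{d_P\le r\}$ satisfy $\mathbb B_r^{-1}=\mathbb B_r$ and $\mathbb B_r\mathbb B_s=\mathbb B_{r+s}$. Moreover $d_P(\exp\xi)\le\|\xi\|_P$.

## III. IMU Error Equation Revisited

We recall from [1], [2] that, with a constant gravity vector, the IMU equations integrate to

$$\mathbf T_t=\Gamma_t\,\Phi_t(\mathbf T_0)\,\Upsilon_t.$$

The factor $\Gamma_t$ is deterministic. The automorphism $\Phi_t(R,v,p)=(R,v,p+tv)$ satisfies $\Phi_t(\exp\xi)=\exp(F_t\xi)$ for a matrix $F_t$. The preintegrated measurement $\Upsilon_t=(\Delta R,\Delta v,\Delta p)$ starts at $I$ and solves

$$\Delta\dot R=\Delta R\,\omega_\times,\qquad\Delta\dot v=\Delta R\,a,\qquad\Delta\dot p=\Delta v.$$

The same formula holds on an Earth rotating at a constant rate $\Omega$, once $v$ is replaced by $v+\Omega\times p$. Our results therefore cover both settings.

As in [1], the bias-corrected signal $(\hat\omega,\hat a)$ on $[0,T]$ is regarded as given, and the true input differs from it by noise:

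$$(\omega,a)\,dt=(\hat\omega_t,\hat a_t)\,dt-\delta b_t\,dt-N_t\,dW_t.$$

Here $W$ is a standard Brownian motion and $\delta b$ is the bias error. The functions $\hat\omega,\hat a,N$ are bounded and measurable. Stochastic equations are understood in the Stratonovich sense. The initial state is $\mathbf T_0=\hat{\mathbf T}_0\exp(\xi_{\rm in})$, where $\xi_{\rm in}$ is a centered Gaussian vector independent of $W$.

Put $Z_t=\Phi_{T-t}(\Upsilon_t)$ and $E_t(\omega,a)=(\omega,a,(T-t)a)$. Differentiation gives $\dot Z=Z\,(E_t(\omega,a))^\wedge$. Let $\hat Z$ be the noise-free counterpart of $Z$, and define

$$X_t=\hat Z_T^{-1}\exp(F_T\xi_{\rm in})\,Z_t\hat Z_t^{-1}\hat Z_T.$$

Then $X_T=\hat{\mathbf T}_T^{-1}\mathbf T_T$ is the final error. For $t<T$, $X_t$ is the image of the current error under a known automorphism. The product rule yields, without approximation,

$$dX_t=X_t\circ(H_t\,dW_t+\mu_t\,dt)^\wedge,\qquad X_0=\exp(\xi_0),\quad\xi_0\sim\mathcal N(0,\Sigma_0),\tag{5}$$

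where $(H_t,\mu_t)=-\mathrm{Ad}_{\hat Z_T^{-1}\hat Z_t}E_t\,(N_t,\delta b_t)$ and $\xi_0=\mathrm{Ad}_{\hat Z_T^{-1}}F_T\xi_{\rm in}$. The linearized covariance is

$$\Sigma=\Sigma_0+\int_0^TH_tH_t^T\,dt.\tag{6}$$

This is the continuous-time form of the second-order recursion of [1].

From now on we study (5) on a general group $G$. The coefficients are deterministic, $H$ is bounded and measurable, $\mu$ is integrable, and $\xi_0$ is independent of $W$. The matrix $\Sigma$ may be singular. Known biases correspond to $\mu=0$, and the error of the preintegrated measurement to $\Sigma_0=0$.

## IV. Propagating a Guaranteed Gate

### A. The Inflated Covariance

Fix $\beta>0$. We call $S\succeq0$ a *supersolution* if

$$S\succeq\Sigma+\beta\,\mathcal B(S,S).\tag{7}$$

The iteration $S\leftarrow\Sigma+\beta\mathcal B(S,S)$, started at $\Sigma$, is increasing and stays below every supersolution. If a supersolution exists, the iteration thus converges to the smallest one. This limit solves (1), and we denote it by $S_\beta$.

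**Proposition 1.** *On $SE_2(3)$, let $\Sigma_{\phi\phi}$ be the attitude block of $\Sigma$. If $8\beta\lambda_{\max}(\Sigma_{\phi\phi})<1$, then $S_\beta$ exists and its attitude block is at most $I/(4\beta)$.*

*Proof.* Let $\mathcal C(Y)=\sum_{i=1}^3J(e_i)YJ(e_i)^T$. For $P=\mathrm{diag}(sI_3,Y)$, definition (4) gives

$$\mathcal B(P,P)=\mathrm{diag}\big(2s^2I_3,\ 2s\,\mathcal C(Y)\big).\tag{8}$$

Since $\mathcal C(I)=2I$, the matrix $\mathrm{diag}(sI,mI)$ is a supersolution when

$$\Sigma\preceq\mathrm{diag}\big((s-2\beta s^2)I,\ m(1-4\beta s)I\big).$$

As $s\uparrow1/(4\beta)$, the quantity $s-2\beta s^2$ tends to $1/(8\beta)$. Choose $s<1/(4\beta)$ with $s-2\beta s^2>\lambda_{\max}(\Sigma_{\phi\phi})$, and then take $m$ large. ∎

In particular, rotation angles in $\sqrt\beta\,\mathcal E(S_\beta)$ are at most $1/2$. The principal logarithm therefore inverts $\exp$ on this ellipsoid.

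### B. The Guaranteed $\chi^2$ Test

Let $\chi_n$ denote the Euclidean norm of a standard Gaussian vector in $\mathbb R^n$.

**Theorem 1.** *Let $X$ solve (5) on a matrix Lie group, and let $S$ satisfy (7). Suppose that $n\le u\le\beta/2$ and that $L=\int_0^T\|\mu_t\|_S\,dt$ is finite. Then, except on an event of probability at most*

$$e\;\mathbb P\big(\chi_n\ge\sqrt u-1.4\,L\big),$$

*we have, simultaneously for all $t\le T$,*

$$X_t=\exp(\xi_t)\quad\text{with}\quad\|\xi_t\|_S^2\le\frac{u}{1-u/\beta}.\tag{9}$$

*When $\mu=0$, the exceptional probability is at most $e\,\mathbb P(\chi_n^2\ge u)$.*

To prepare the proof, write $\|\cdot\|=\|\cdot\|_S$ and $S=\sum_is_is_i^T$. For $\xi=\sum x_is_i$ and $\eta=\sum y_is_i$,

$$[\xi,\eta]=\sum_{i,j}\tfrac12(x_iy_j-x_jy_i)[s_i,s_j].$$

The squared coefficients sum to at most $|x|^2|y|^2/2$. Since $\mathcal B(S,S)\preceq S/\beta$, we obtain

$$\|[\xi,\eta]\|\le b\,\|\xi\|\,\|\eta\|,\qquad b=(2\beta)^{-1/2}.\tag{10}$$

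Thus the range of $S$ is a subalgebra. It contains $\xi_0$ and, for almost every $t$, both $\mu_t$ and the columns of $H_t$. We work inside it. Because $\Sigma\preceq S$,

$$\int_0^T\sum_{\eta\text{ column of }H_t}\|\eta\|^2\,dt\le n.\tag{11}$$

Fix $0<\rho\le\sqrt\beta$ and put $x=\rho/\sqrt\beta$. Solve

$$d\xi=\psi(\xi^\curlywedge)\circ(H\,dW+\mu\,dt)$$

from $\xi_0$. Stop at the first time $\tau$ at which $\|\xi\|\ge\rho$, and set $\tau=T$ if there is no such time. By (2) and uniqueness, $X_t=\exp(\xi_t)$ for $t\le\tau$. By (3) and (10), $\|\psi(\xi_t^\curlywedge)\|\le1.4$ for $t<\tau$.

**Lemma 1.** *For $t\le\tau$,*

$$\xi_t=M_t+V_t+\int_0^t\psi(\xi_s^\curlywedge)\mu_s\,ds,\qquad\|V_t\|\le0.13\,n\rho/\beta,$$

*where $M$, stopped at $\tau$, is a martingale. For every convex function $f$ of at most quadratic growth,*

$$\mathbb Ef(M_\tau)\le\mathbb Ef(\zeta),\qquad\zeta\sim\mathcal N\big(0,(1+0.343x^2)S\big).\tag{12}$$

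*Proof.* Abbreviate $\psi=\psi(\xi^\curlywedge)$. Take $M_t=\xi_0+\int_0^t\psi H\,dW$ in the Itô sense, and let $V$ be the Itô correction.

*1) The correction.* Each column $\eta$ of $H$ contributes to $\dot V$ one half of the derivative of $\xi\mapsto\psi(\xi^\curlywedge)\eta$ in the direction $\psi\eta$. Put $z=b\rho\le1/\sqrt2$.

The term of degree one in the series has derivative $\frac12[\psi\eta,\eta]=\frac12[(\psi-I)\eta,\eta]$. Its norm is at most $\frac12b\gamma(z)\|\eta\|^2$. The term of degree $k\ge2$ contributes at most $k|\psi_k|z^{k-1}b(1+\gamma(z))\|\eta\|^2$. By (3), the whole derivative has norm at most

$$(0.28+1.4\times0.17)\,bz\,\|\eta\|^2\le0.52\,bz\,\|\eta\|^2.$$

The bound on $V$ now follows from (11) and $bz=\rho/(2\beta)$.

*2) A deterministic bound on the quadratic variation.* Let $Q=HH^T$ and $\mathcal L=\beta\mathcal B(S,\cdot)$. Before time $\tau$, every $P\succeq0$ satisfies

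$$\xi^\curlywedge P\xi^{\curlywedge T}=\mathcal B(\xi\xi^T,P)\preceq x^2\mathcal L(P).$$

By induction, $(\xi^\curlywedge)^kQ(\xi^{\curlywedge T})^k\preceq x^{2k}\mathcal L^k(Q)$. Introduce the convex combination

$$Q'=\frac1{\gamma(x)}\sum_{k\ge1}|\psi_k|x^k\,\mathcal L^k(Q).$$

The triangle and Jensen inequalities give $|H^T\psi^T\lambda|\le|\lambda|_Q+\gamma(x)|\lambda|_{Q'}$ for all $\lambda$. By Cauchy–Schwarz,

$$\psi Q\psi^T\preceq\bar Q:=(1+\gamma(x)^2)(Q+Q').$$

The matrix $\bar Q_t$ is deterministic. Since $\Sigma\preceq S$ and $\mathcal L(S)\preceq S$, we have $\mathcal L^k(\Sigma)\preceq\mathcal L(S)$ for every $k\ge1$. Hence

$$\Sigma_0+\int_0^T\bar Q\,dt\preceq(1+\gamma(x)^2)\big(\Sigma+\beta\mathcal B(S,S)\big)\preceq(1+0.343x^2)S.\tag{13}$$

*3) Comparison.* Following [12], let $v(t,m)=\mathbb Ef(m+\zeta_t)$, where $\zeta_t\sim\mathcal N(0,\varepsilon S+\int_t^T\bar Q)$. This function is smooth and convex in $m$, and

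$$\partial_tv+\tfrac12\mathrm{tr}(\bar Q\,\nabla^2v)=0$$

for almost every $t$. The quadratic variation rate of the stopped martingale is at most $\bar Q$. By Itô's formula, $v(t,M_{t\wedge\tau})$ is a supermartingale. Therefore

$$\mathbb Ef(M_\tau)\le\mathbb Ev(T,M_\tau)\le\mathbb Ev(0,\xi_0).$$

Let $\varepsilon\to0$. The mean of a convex function of a centered Gaussian vector increases with its covariance, so (13) gives (12). ∎

*Proof of Theorem 1.* Take $\rho^2=u/(1-u/\beta)$. Then $x\le1$, $u=\rho^2/(1+x^2)$ and $n/\beta\le x^2$. If $\|\xi\|$ reaches $\rho$, Lemma 1 gives

$$\|M_\tau\|\ge\rho(1-0.13x^2)-1.4L.$$

For $x\le1$ we have

$$(1-0.13x^2)^2(1+x^2)\ge(1-0.26x^2)(1+x^2)\ge1+0.343x^2.$$

On the exit event, it follows that

$$U:=\frac{\|M_\tau\|}{\sqrt{1+0.343x^2}}\ge r:=\sqrt u-1.4L.$$

We may assume $r>0$. The survival function $\bar F$ of $\chi_n$ is log-concave on $\mathbb R$, because its density is. With $q=-(\log\bar F)'(r)>0$, this gives $\bar F(y)\le\bar F(r)e^{-q(y-r)}$ for all $y$. Set $s=r-1/q$. By Markov's inequality and (12),

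$$\mathbb P(U\ge r)\le q\,\mathbb E(U-s)_+\le q\,\mathbb E(\chi_n-s)_+=q\int_s^\infty\bar F\le e\,\bar F(r).\qquad∎$$

**Remark 1 (Orders of Magnitude).** For $n=9$ and $\mu=0$, the value $u=53$ guarantees a false alarm probability below $10^{-7}$. With $\beta=106$, Proposition 1 allows attitude standard deviations up to $1.9^\circ$. For the gyro noise $7\cdot10^{-4}\ \mathrm{rad}/\sqrt{\mathrm s}$ simulated in [1], this corresponds to more than half an hour of preintegration.

With $\beta=530$, the limit is $0.87^\circ$ and the threshold in (9) is $58.9$. The usual test, which uses $\Sigma$ and has no guarantee, has threshold $50.2$.

### C. Closed Form for an Isotropic IMU

We call the IMU *isotropic* if $N_t=\mathrm{diag}(\sigma_\omega I_3,\sigma_aI_3)$, with $\sigma_\omega>0$ and $\sigma_a\ge0$. Assume $\Sigma_0=0$ and put $\alpha=\sigma_\omega^2T$.

Let $y_t\in\mathbb R^6$ be the translation part of $\hat Z_T^{-1}\hat Z_t$. Let $\bar y$ be its time average, and set $\Lambda=\mathrm{Ad}_{(I,-\bar y)}$. Up to an orthogonal change of basis of the noise, the gyro columns of $\Lambda H_t$ are $\sigma_\omega(e_i,-J(e_i)(y_t-\bar y))$. Therefore

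$$\Lambda\Sigma\Lambda^T=\mathrm{diag}(\alpha I_3,Y),\qquad Y=\mathcal C(Y_0)+Y_a\otimes I_3,\tag{14}$$

where

$$Y_0=\sigma_\omega^2\int_0^T(y_t-\bar y)(y_t-\bar y)^Tdt,\qquad Y_a=\sigma_a^2\begin{bmatrix}T&T^2/2\\T^2/2&T^3/3\end{bmatrix}.$$

Both $\Lambda$ and $Y$ can be read from $\Sigma$, since (14) is its block elimination and $Y$ is the Schur complement.

The map $\mathcal C$ replaces each $3\times3$ block $A$ of $Y$ by $\mathrm{tr}(A)I-A^T$. Let $\mathcal T$ be the map that replaces each block by $\mathrm{tr}(A)I$. Then

$$\mathcal C^2=\mathrm{Id}+\mathcal T,\qquad\mathcal C\mathcal T=\mathcal T\mathcal C=2\mathcal T.\tag{15}$$

**Proposition 2.** *Consider an isotropic IMU with $\Sigma_0=0$ and $8\beta\alpha<1$. Let $\theta=\frac12(1-\sqrt{1-8\beta\alpha})$. Then*

$$\Lambda S_\beta\Lambda^T=\mathrm{diag}\Big(\frac{\alpha}{1-\theta}I_3,\ \frac{1}{1-\theta^2}\Big(Y+\theta\,\mathcal C(Y)+\frac{\theta^2}{1-2\theta}\mathcal T(Y)\Big)\Big).$$

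*If moreover $16\beta\alpha\le1$, then*

$$S_\beta\preceq2\big(\Sigma+\beta\mathcal B(\Sigma,\Sigma)\big).\tag{16}$$

*Proof.* The matrix $\Lambda$ preserves brackets, so we may assume $\Lambda=I$. By (8), the iteration preserves the form $\mathrm{diag}(sI,Y')$. In the limit, $s$ is the smallest root of $s=\alpha+2\beta s^2$. Thus $2\beta s=\theta$ and $s=\alpha/(1-\theta)$. The second block solves $Y'=Y+\theta\mathcal C(Y')$, and (15) shows that the stated expression inverts $\mathrm{Id}-\theta\mathcal C$.

Next we check that $\mathcal T(Y)\preceq2\mathcal C(Y)$. For the first term of $Y$ in (14),

$$\mathcal T\mathcal C(Y_0)=2\mathcal T(Y_0)\preceq2\mathcal C^2(Y_0).$$

On the second term, $\mathcal T$ and $\mathcal C$ act as multiplication by $3$ and $2$ respectively.

Using $\theta=2\beta\alpha/(1-\theta)$ and (8), we deduce

$$S_\beta\preceq\frac{\Sigma+\beta\mathcal B(\Sigma,\Sigma)}{(1-\theta^2)(1-2\theta)(1-\theta)}.$$

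When $16\beta\alpha\le1$ we have $\theta<0.15$, and the denominator exceeds $1/2$. ∎

## V. Optimality of the Gate

### A. Statement

The width of a set $\mathcal G\subset\mathbb R^n$ in the direction $\lambda$ is

$$w_\lambda(\mathcal G)=\sup_{\xi,\xi'\in\mathcal G}\lambda^T(\xi-\xi').$$

With $\beta=2u$ and $S=S_\beta$, the gate (9) has width $2\sqrt{2u}\,|\lambda|_{S_\beta}$. For $\mu=0$ and large $u$, its false alarm probability is below $e^{-u/4}$. We compare it with all gates that meet this weaker requirement. They may have any shape and center, and may depend on the whole IMU signal.

**Theorem 2.** *There are constants $c,u_0,K>0$, depending only on $n$, with the following property. Let $\Sigma_0=0$, $\mu=0$, $u\ge u_0$ and $\beta=2u$. Assume one of the following.*

*(a) $X$ is the error of an isotropic IMU along an arbitrary bounded signal, $32u\sigma_\omega^2T\le1$, and $\log$ is the principal logarithm.*

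*(b) $G$ is any matrix Lie group, $H$ is constant, $S_{K\beta}$ exists, and $\log:G\to\mathbb R^n$ is a measurable map that inverts $\exp$ on $\sqrt\beta\,\mathcal E(S_\beta)$.*

*Then every Borel set $\mathcal G$ with $\mathbb P(\log X_T\notin\mathcal G)\le e^{-u/4}$ satisfies*

$$w_\lambda(\mathcal G)\ge c\sqrt u\,|\lambda|_{S_\beta}\qquad\text{for all }\lambda\in\mathbb R^n.$$

Every $\Sigma$ arises from some constant $H$. Under the hypotheses of (b), a valid rule that sees only $\Sigma$ therefore cannot improve on our widths by more than a constant factor.

### B. Proof by Shifting the Noise

We keep the notation of Section IV-B, with $S=S_\beta$. Call a deterministic control $h\in L^2[0,T]$ *admissible* if $16n\|h\|_{L^2}^2\le\beta$. Let $\xi^h$ solve

$$\dot\xi^h=\psi(\xi^{h\curlywedge})Hh,\qquad\xi_0^h=0.$$

By (11), the length $\ell=\int\|Hh\|\,dt$ satisfies $\ell\le\sqrt n\,\|h\|_{L^2}\le\sqrt\beta/4$. Hence $\|\xi_t^h\|\le1.4\ell\le0.35\sqrt\beta$.

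**Lemma 2.** *Let $\beta\ge10n$ and let $h$ be admissible. With probability at least $\frac14\exp(-\|h\|_{L^2}^2)$, we have $\|\log X_T-\xi_T^h\|\le3\sqrt n$.*

*Proof.* Let $\tilde{\mathbb P}$ be the Cameron–Martin measure under which $W$ has drift $h$. Under $\tilde{\mathbb P}$, the process $X$ solves (5) with $\mu=Hh$.

Apply Lemma 1 with $\rho=\sqrt\beta$. It gives $\tilde{\mathbb E}\|M_\tau\|^2\le1.35n$ and $\|V_t\|\le0.13\sqrt n$. By Doob's maximal inequality, the event

$$A=\Big\{\sup_{t\le\tau}\|M_t+V_t\|\le2\sqrt n\Big\}$$

has $\tilde{\mathbb P}$-probability at least $1/2$. On $A$ we have $\|\xi_t\|\le2\sqrt n+0.35\sqrt\beta<\sqrt\beta$. There is thus no exit, and $\log X_T=\xi_T$.

By (3) and (10), the map $\xi\mapsto\psi(\xi^\curlywedge)$ is $b$-Lipschitz on the ball of radius $\sqrt\beta$. Gronwall's inequality gives, on $A$,

$$\|\xi_T-\xi_T^h\|\le2\sqrt n\,e^{b\ell}\le3\sqrt n.$$

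Finally, Cauchy–Schwarz yields $\tilde{\mathbb P}(A)^2\le\mathbb P(A)\exp(\|h\|_{L^2}^2)$. ∎

*Proof of Theorem 2.* We may assume $|\lambda|_S=1$. An admissible control has $\|h\|_{L^2}^2\le u/8$, so for large $u$ the probability in Lemma 2 exceeds $e^{-u/4}$. Hence $\mathcal G$ contains a point within distance $3\sqrt n$ of every $\xi_T^h$.

It thus suffices to find admissible controls $h,h'$ with

$$|\lambda^T(\xi_T^h-\xi_T^{h'})|\ge c\sqrt\beta.\tag{17}$$

The loss of $6\sqrt n$ is then absorbed by increasing $u_0$.

*Case (a).* Let $z_t=\int_0^tHh$. From (3) and (10) we get $\|\xi_t^h-z_t\|\le Cb\ell^2$. Substituting this into the equation for $\xi^h$ gives

$$\Big\|\xi_T^h-z_T-\frac12\int_0^T[z_t,\dot z_t]\,dt\Big\|\le Cb^2\ell^3.\tag{18}$$

We use controls of norm at most $\sqrt2\,\varepsilon\sqrt\beta$, for a small absolute constant $\varepsilon$. They are admissible, and the right side of (18) is at most $C\varepsilon^3\sqrt\beta$.

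By (16), either $|\lambda|_\Sigma\ge1/2$ or $\beta\,\lambda^T\mathcal B(\Sigma,\Sigma)\lambda\ge1/4$.

In the first situation, take $h=\varepsilon\sqrt\beta\,H^T\lambda/|\lambda|_\Sigma$ and $h'=-h$. The quadratic terms in (18) cancel. The left side of (17) is then at least $(\varepsilon-C\varepsilon^3)\sqrt\beta$.

In the second situation, write $\Sigma_I=\int_IHH^T$ for a time interval $I$, and let $\Sigma^+$ be the pseudo-inverse of $\Sigma$. Split $[0,T]$ into $18$ intervals with $\mathrm{tr}(\Sigma^+\Sigma_I)\le1/2$. Then $\Sigma_I\preceq\Sigma/2$, so that

$$\sum_I\mathcal B(\Sigma_I,\Sigma_I)\preceq\tfrac12\mathcal B(\Sigma,\Sigma).$$

By bilinearity, two distinct intervals $I$ and $I'$, with $I$ first, satisfy $\lambda^T\mathcal B(\Sigma_I,\Sigma_{I'})\lambda\ge c/\beta$. By (4), this quantity is a sum of $81$ squares. Hence there are vectors

$$p\in\varepsilon\sqrt\beta\,\mathcal E(\Sigma_I),\qquad q\in\varepsilon\sqrt\beta\,\mathcal E(\Sigma_{I'})$$

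with $|\lambda^T[p,q]|\ge c\varepsilon^2\sqrt\beta$.

Write $p=\int Hh_1$ and $q=\int Hh_2$, where $h_1$ and $h_2$ are supported in $I$ and $I'$ and have norm at most $\varepsilon\sqrt\beta$. By (18),

$$\big(\xi_T^{h_1+h_2}-\xi_T^{h_1-h_2}\big)+\big(\xi_T^{-h_1-h_2}-\xi_T^{-h_1+h_2}\big)=2[p,q]+O(\varepsilon^3\sqrt\beta).$$

For $\varepsilon$ small enough, one of the two differences satisfies (17).

*Case (b).* Apply Lemma 3 of the Appendix to $P=K\beta\Sigma$. Its hypothesis is met by the matrix $K\beta S_{K\beta}$. Choose $K=4C_1$, with $C_1$ as in that lemma. By part (i), the matrix $2\tilde S/(K\beta)$ satisfies (7). Consequently

$$\sqrt\beta\,\mathcal E(S_\beta)\subset\mathcal E(\tilde S).$$

By part (ii), there is $\delta=\delta(n)>0$ such that (2) reaches every point of $\delta\sqrt\beta\,\mathcal E(S_\beta)$ along a path of $\Sigma$-length at most $\sqrt{\beta/(16n)}$.

Since $H$ is constant, running this path at constant speed uses a control whose $L^2$ norm equals its length. That control is admissible. The two points $\pm\delta\sqrt\beta\,S\lambda$ then give (17). ∎

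### C. Simple Example

Consider an isotropic IMU at rest on a flat Earth, with gravity of magnitude $g$. Let $\lambda$ select the vertical velocity. The velocity block of $Y_0$ is $\frac1{12}\sigma_\omega^2g^2T^3\,e_3e_3^T$, and $\Lambda$ does not affect vertical components. By (8), (14) and (15),

$$\lambda^T\Sigma\lambda=\sigma_a^2T,\qquad\lambda^T\mathcal B(\Sigma,\Sigma)\lambda\ge\tfrac13\sigma_\omega^4g^2T^4.$$

Under the hypotheses of Theorem 2(a), every valid gate therefore has vertical width at least

$$c\,\big(\sqrt u\,\sigma_a\sqrt T+u\,\sigma_\omega^2gT^2\big).$$

The usual gate provides only the first term. No constant inflation of $\Sigma$ makes it valid for all IMUs, since $\sigma_a$ may be arbitrarily small.

The second term grows like $u$, whereas a $\chi^2$ gate built on a fixed covariance grows like $\sqrt u$. This is why the weight $\beta$ has to depend on the confidence level.

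## VI. Gating with Large Attitude Uncertainty

Equation (1) may have no solution when the attitude is poorly known, as with an unknown initial heading. The matrix $\Sigma$ still controls the error, provided that the Mahalanobis norm of the logarithm is replaced by the geodesic distance.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $X$ solve (5) on $SE_2(3)$. Let $P\succeq\Sigma$, and suppose that $L=\int_0^T\|\mu_t\|_P\,dt$ is finite. Then*

$$\mathbb P\big(d_P(X_T)>2L+r\big)\le Ce^{-r^2/34}\qquad\text{for all }r\ge0.$$

No smallness, isotropy or invertibility is assumed. With known biases, one takes $P=\Sigma$ and $L=0$.

*Proof.* By Section II-C, we may assume $P\succ0$. The group is unimodular, and we denote its Haar measure by $|\cdot|$. Write $X_t=\exp(\xi_0)X_t'$.

*1) Weighted energy estimate.* For smooth compactly supported $v$, let

$$v_t(Z)=\mathbb E\,v(ZX_t^{-1}X_T).$$

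Its left-invariant derivatives are square integrable, because the adjoint matrices of the increments have finite moments. Let $\partial_\eta$ be the left-invariant derivative along $\eta$. With sums taken over the columns of $H_t$, the backward equation reads

$$\partial_tv_t+\tfrac12\sum_\eta\partial_\eta^2v_t+\partial_{\mu_t}v_t=0.$$

Let $f$ be bounded and $\kappa$-Lipschitz for the distance $(Z,Z')\mapsto d_P(Z^{-1}Z')$. Integration by parts gives

$$
\begin{aligned}
-\frac d{dt}\int e^{2f}v_t^2
&=-\sum_\eta\int e^{2f}\big((\partial_\eta v_t)^2+2v_t\,\partial_\eta v_t\,\partial_\eta f\big)-2\int e^{2f}v_t^2\,\partial_{\mu_t}f\\
&\le\Big(\kappa^2\sum_\eta\|\eta\|_P^2+2\kappa\|\mu_t\|_P\Big)\int e^{2f}v_t^2 .
\end{aligned}
$$

Inequality (11) also holds with $P$ in place of $S$. We obtain

$$\|e^fv_0\|_{L^2}\le e^{9\kappa^2/2+\kappa L}\,\|e^fv\|_{L^2}.\tag{19}$$

By density, this extends to all $v\in L^2$.

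*2) Tail of the noise term.* Let $U_j=\{j\le d_P<j+1\}$ for $j\ge2$. The sets $\mathbb B_1$ and $\mathbb B_1U_j$ are at distance at least $j-2$. Apply (19) to the indicator $v$ of $\mathbb B_1U_j$, with

$$f=-\kappa\min\big(\mathrm{dist}(\cdot,\mathbb B_1),\,j-2\big).$$

On $\mathbb B_1$ we have $f=0$ and $v_0\ge\mathbb P(X_T'\in U_j)$. Optimizing over $\kappa\ge0$ yields

$$\mathbb P(X_T'\in U_j)\le\Big(\frac{|\mathbb B_{j+2}|}{|\mathbb B_1|}\Big)^{1/2}\exp\Big(-\frac{(j-2-L)_+^2}{18}\Big).$$

By Lemma 4 of the Appendix, the volume ratio is at most $Cj^C$, uniformly in $P$.

For $r\ge2$, sum over $j\ge\lfloor2L+r\rfloor$. For these indices $j-L\ge\max(r-1,(j-1)/2)$, so the Gaussian factor absorbs the polynomial one. After enlarging $C$ to cover $r<2$, we get

$$\mathbb P\big(d_P(X_T')>2L+r\big)\le Ce^{-r^2/19}.$$

*3) Initial error.* We have $d_P(X_T)\le\|\xi_0\|_P+d_P(X_T')$, and $\|\xi_0\|_P$ is stochastically dominated by $\chi_9$. Allot $r/4$ to the first term and $3r/4$ to the second, and apply a union bound. ∎

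**Remark 2 (Random Biases).** If the bias error is random and independent of $W$ and $\xi_0$, Theorems 1 and 3 apply conditionally on it. Suppose that it is a centered Gaussian process with continuous paths, and take

$$P=\Sigma+T\int_0^T\mathrm{cov}(\mu_t)\,dt.$$

Then $L^2\le T\int\|\mu_t\|_P^2\,dt$. The right side is a nonnegative Gaussian quadratic form with mean at most $9$, so $\mathbb Ee^{L^2/36}\le\sqrt2$. Theorem 3 gives $\mathbb P(d_P(X_T)>r)\le Ce^{-cr^2}$ with absolute constants.

## VII. Conclusion

Under Gaussian white noise, the covariance that preintegration already computes determines valid confidence regions for the exact error. For small attitude uncertainty, they are ellipsoids obtained from one quadratic matrix equation. For the preintegrated measurement of an isotropic IMU with known biases, their widths at high confidence are optimal up to an absolute factor along every trajectory. Geodesic balls remain valid at any level of uncertainty.

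The constants in Theorem 1 are explicit, whereas we have not evaluated those in Theorem 2 or the prefactor in Theorem 3. Optimality concerns widths in exponential coordinates, and does not exclude curved regions of smaller volume. Measurement updates are not treated.

## References

[1] M. Brossard, A. Barrau, P. Chauchat, and S. Bonnabel, "Associating uncertainty to extended poses for on Lie group IMU preintegration with rotating Earth," arXiv:2007.14097, 2020.

[2] A. Barrau and S. Bonnabel, "A mathematical framework for IMU error propagation with applications to preintegration," arXiv:2003.03908, 2020.

[3] Y. Wang and G. S. Chirikjian, "Nonparametric second-order theory of error propagation on motion groups," *Int. J. Robot. Res.*, vol. 27, 2008.

[4] T. D. Barfoot and P. T. Furgale, "Associating uncertainty with three-dimensional poses for use in estimation problems," *IEEE Trans. Robot.*, vol. 30, 2014.

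[5] C. Forster, L. Carlone, F. Dellaert, and D. Scaramuzza, "On-manifold preintegration for real-time visual-inertial odometry," *IEEE Trans. Robot.*, vol. 33, 2017.

[6] J. Ye, A. S. Jayaraman, and G. S. Chirikjian, "Uncertainty propagation on unimodular matrix Lie groups," arXiv:2312.03348, 2023.

[7] "Higher-order uncertainty propagation for correlated poses on matrix Lie groups," arXiv:2612.08074, 2026.

[8] G. Delama, A. Fornasier, R. Mahony, and S. Weiss, "Equivariant IMU preintegration with biases: a Galilean group approach," arXiv:2411.05548, 2024.

[9] J. Kelly and M. Giamou, "Uncertainty in space, time, and motion on the special Galilean group," arXiv:2602.13327, 2026.

[10] Y. Zhu, Y. Pan, C. Rui, J. Luo, and B. Zhou, "Safety-critical LiDAR-inertial odometry with on-manifold deterministic protection level," arXiv:2605.09383, 2026.

[11] Y. Huang, P. Xie, Z. Zhang, Z. Zeng, and A. Alanwar, "Certified zonotopic reachability analysis for trajectory tracking on Lie groups," arXiv:2611.12767, 2026.

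[12] B. Hajek, "Mean stochastic comparison of diffusions," *Z. Wahrsch. Verw. Gebiete*, vol. 68, 1985.

[13] I. Pinelis, "Optimal tail comparison based on comparison of moments," in *High Dimensional Probability*, Birkhäuser, 1998.

[14] A. Nagel, E. M. Stein, and S. Wainger, "Balls and metrics defined by vector fields I: Basic properties," *Acta Math.*, vol. 155, 1985.

[15] E. B. Davies, "Heat kernel bounds, conservation of probability and the Feller property," *J. Anal. Math.*, vol. 58, 1992.

[16] N. Eldredge, M. Gordina, and L. Saloff-Coste, "Left-invariant geometries on SU(2) are uniformly doubling," *Geom. Funct. Anal.*, vol. 28, 2018.

[17] N. Eldredge, M. Gordina, and L. Saloff-Coste, "Uniform doubling for abelian products with SU(2)," arXiv:2412.17102, 2024.

[18] C. Bi and Y. Zhang, "Left-invariant metrics on step-two Carnot groups are uniformly doubling," arXiv:2608.06974, 2026.

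## Appendix

### A. A Ball-Box Lemma with Uniform Constants

We write $*$ for the Baker–Campbell–Hausdorff (BCH) product. A BCH product of small vectors is the endpoint of (2) along the concatenation of the corresponding segments.

**Lemma 3.** *Let $P=\sum_{a=1}^n\eta_a\eta_a^T$, and suppose that some $S\succeq0$ satisfies $S\succeq P+\mathcal B(S,S)$. Put*

$$\mathcal L=\mathcal B(P,\cdot),\qquad N=n^2,\qquad\tilde S=\sum_{j<N}\mathcal L^j(P).$$

*There are a constant $C_1\ge1$ and an integer $m$, depending only on $n$, such that the following hold.*

*(i) $\mathcal B(\tilde S,\tilde S)\preceq C_1\tilde S$.*

*(ii) For every $\ell>0$ there is $\delta=\delta(n,\ell)>0$ such that each $\xi\in\delta\,\mathcal E(\tilde S)$ can be written as $t_1\eta_{a_1}*\cdots*t_m\eta_{a_m}$ with $\sum|t_i|\le\ell$.*

*(iii) Let $\Pi_\ell$ be the set of products $\prod_{i\le m}\exp(t_i\eta_{a_i})$ with $\sum|t_i|\le\ell$. For every $r>0$, the ball $\{d_P\le r\}$ is covered by $C(n,r,\ell)$ left translates of $\Pi_\ell$.*

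*Proof.* (i) The map $\mathcal L$ preserves the order, and $\mathcal L(S)\preceq S$. Its powers are therefore bounded on the space of symmetric matrices whose range lies in that of $S$. This space contains $P$ and has dimension at most $N$.

The eigenvalues of $\mathcal L$ on this space have modulus at most $1$. By Cayley–Hamilton, $\mathcal L^N=\sum_{j<N}c_j\mathcal L^j$ with $|c_j|\le2^N$. It follows that

$$\sum_a\eta_a^\curlywedge\tilde S\eta_a^{\curlywedge T}=\mathcal L(\tilde S)\preceq(1+2^N)\tilde S.$$

So each $\eta_a^\curlywedge$ preserves the range of $\tilde S$ and has operator norm at most $C$ for $\|\cdot\|=\|\cdot\|_{\tilde S}$.

Now $\tilde S=\sum_w\eta_w\eta_w^T$, where $\eta_w=[\eta_{a_1},[\eta_{a_2},\dots,\eta_{a_k}]]$ runs over the iterated brackets of length $k\le N$. The Jacobi identity gives $\|\eta_w^\curlywedge\|\le C$. Hence $\|[\xi,\xi']\|\le C\|\xi\|\,\|\xi'\|$ on the range of $\tilde S$. This proves (i), and it makes the BCH estimates below uniform.

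(ii) Let $w$ be a word of length $k$, let $s$ be a small real number, and put $t=|s|^{1/k}$. Form the iterated group commutator of

$$\exp(\mathrm{sign}(s)\,t\eta_{a_1}),\ \exp(t\eta_{a_2}),\ \dots,\ \exp(t\eta_{a_k}).$$

It has a bounded number of factors. Its BCH logarithm is continuous in $s$ and, by induction on $k$, equals $s\eta_w+O(|s|^{1+1/k})$.

For $\zeta$ in the range of $\tilde S$, take the coefficients of least norm in $\zeta=\sum s_w\eta_w$. They depend linearly on $\zeta$ and satisfy $\sum s_w^2=\|\zeta\|^2$. Let $\Psi(\zeta)$ be the BCH product of the corresponding commutators, taken in a fixed order. Then $\Psi$ is continuous near $0$, and

$$\|\Psi(\zeta)-\zeta\|\le C\|\zeta\|^{1+1/N}.$$

If $\|\xi\|\le\delta$ and $\delta$ is small, the map $\zeta\mapsto\xi+\zeta-\Psi(\zeta)$ sends the ball of radius $2\delta$ into itself. Brouwer's theorem provides $\zeta$ with $\Psi(\zeta)=\xi$. This product has $m=m(n)$ factors, and $\sum|t_i|\le m(2\delta)^{1/N}$.

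(iii) By (2), there is $r_0=r_0(n)$ such that $\mathbb B_{2r_0}\subset\exp(4r_0\,\mathcal E(\tilde S))$. We may also require that $\|(-\xi)*\xi'\|\le C\|\xi-\xi'\|$ on $4r_0\,\mathcal E(\tilde S)$.

Take a sufficiently fine net of this ellipsoid and apply (ii). This covers $\mathbb B_{2r_0}$ by $C(n,\ell)$ left translates of $\Pi_\ell$, for any $\ell>0$.

Since $\Pi_{r_0}\subset\mathbb B_{r_0}$, we get in particular $\mathbb B_{2r_0}\subset F\,\mathbb B_{r_0}$ for a set $F$ of bounded size. By induction, $\mathbb B_{jr_0}\subset F^{j-1}\mathbb B_{r_0}$, and the claim follows. ∎

### B. Covering Geodesic Balls of $SE_2(3)$

**Lemma 4.** *On $SE_2(3)$, for every $P\succ0$ and $r>0$, the ball $\mathbb B_{2r}$ is covered by at most $C$ left translates of $\mathbb B_r$, where $C$ is an absolute constant.*

*Proof.* Rescaling $P$, we may take $r=1$. By a singular value decomposition, write $P=\sum_{a=1}^9\eta_a\eta_a^T$, where the rotation parts $\phi_a$ of the $\eta_a$ are pairwise orthogonal and $|\phi_1|\ge|\phi_2|\ge\cdots$. Put $r_1=1/211$ and $C_0=3\pi/r_1$.

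*1) The case $|\phi_2|\ge C_0$.* Euler angles about $\phi_1$ and $\phi_2$ show that every rotation is the rotation part of some element of $\mathbb B_{r_1}$.

Let $U\subset\mathbb R^6$ be the set of pure translations in $\mathbb B_{3r_1}$, and let $D$ be its convex hull. The set $D$ is compact and symmetric.

Write $Z\in\mathbb B_2$ as $Z_1\cdots Z_{422}$ with $Z_j\in\mathbb B_{r_1}$. Choose $A_j\in\mathbb B_{r_1}$ with the same rotation as $Z_1\cdots Z_j$, and set $A_0=I$. Each $A_{j-1}Z_jA_j^{-1}$ lies in $U$, and their product is $ZA_{422}^{-1}$. Thus

$$\mathbb B_2\subset(422\,D)\,\mathbb B_{r_1}.$$

The six rotations by angles $\pm\vartheta$ about the coordinate axes sum to $(2+4\cos\vartheta)I$. So for $y\in U$ and $0\le t\le1$, the vector $ty$ is a sum of six rotated copies of $y$. Each copy is a conjugate of $y$ by an element of $\mathbb B_{r_1}$, and hence lies in $\mathbb B_{5r_1}$.

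By Carathéodory's theorem, every point of $D$ is a sum of seven such vectors $ty$. Therefore $D\subset\mathbb B_{210r_1}$ and $D\,\mathbb B_{r_1}\subset\mathbb B_1$. A volume comparison covers $422\,D$ by at most $845^6$ translates of $D$, which settles this case.

*2) The case $|\phi_2|<C_0$.* Here $s=|\phi_1|$ may be arbitrarily large, so we factor out the motion along $\eta_1$. Put $t_0=1/(8m)$, with $m$ as in Lemma 3, and define

$$\eta_a(t)=\mathrm{Ad}_{\exp(t\eta_1)}\eta_a,\qquad a\ge2.$$

Among the vectors $\eta_a(t)$ with $|t|\le t_0$, choose a basis $(\zeta_i)$ of their span with maximal volume. By Cramer's rule, all these vectors have coordinates at most $1$ in absolute value. By analyticity, $\eta_a(t)$ lies in the same span for every $t$.

The polynomial $z^2(z^2+s^2)^2$ annihilates $\eta_1^\curlywedge$. Each coordinate $f(t)$ of $\eta_a(t)$ therefore solves the linear differential equation with this characteristic polynomial. We claim the Turán-type inequality

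$$\sup_{|t|\le4}|f|\le C\sup_{|t|\le t_0}|f|,\tag{20}$$

with $C$ independent of $s$.

For $s$ in a bounded interval, (20) follows by compactness in $s$ and in the normalized initial data, since a nonzero solution cannot vanish on an interval. For large $s$, write $f=p_0+p_1\cos st+p_2\sin st$ with affine $p_i$. Integration by parts gives

$$\int_{-t_0}^{t_0}f^2=\big(1+O(1/s)\big)\int_{-t_0}^{t_0}\Big(p_0^2+\tfrac12p_1^2+\tfrac12p_2^2\Big).$$

This bounds the coefficients of the $p_i$ and proves (20).

Now let $Z\in\mathbb B_2$ be the endpoint of a path $\dot Z_t=Z_t(\sum_ah_a(t)\eta_a)^\wedge$ with $Z_0=I$ and $\int|h|\le2$. Put $\vartheta_t=\int_0^th_1$, and let $j$ be an integer nearest to its final value. The path

$$Z_t'=\exp(-j\eta_1)\,Z_t\exp\big(-(\vartheta_t-j)\eta_1\big)$$

starts at $I$. Its body velocity is $\sum_{a\ge2}h_a(t)\,\eta_a(\vartheta_t-j)$, and $|\vartheta_t-j|\le4$. By (20), its length is bounded by an absolute constant in the metric generated by the vectors $\zeta_i/(9C_0)$.

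There are at most nine of these generators, and their rotation parts have norm at most $1/9$. Proposition 1, with $\beta=1$, shows that Lemma 3 applies to them. The endpoint of $Z'$ thus lies in $F\,\Pi_{1/4}$, for a set $F$ of bounded size that does not depend on $Z$.

Each factor $\exp(t\zeta_i)$ is a conjugate of some $\exp(t\eta_a)$ by $\exp(t'\eta_1)$ with $|t'|\le t_0$. Hence $d_P(\exp(t\zeta_i))\le2t_0+|t|$, and

$$\Pi_{1/4}\subset\mathbb B_{2mt_0+1/4}=\mathbb B_{1/2}.$$

The final value of $|\vartheta_t-j|$ is at most $1/2$. We conclude that $Z\in\exp(j\eta_1)\,F\,\mathbb B_1$ with $|j|\le2$. ∎
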